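# A Short Proof of the Log-Likelihood Approximation Theorems for Response-Aided Score-Matching Representatives

Claude

*Autonomous unpublished manuscript*

**Abstract:** The response-aided score-matching representative (RASMR) approach of Zheng, Li and Yang fits a generalized linear model to one weighted point per data block. Its use for model selection rests on two theorems, which bound the error in the maximized log-likelihood by $O(\tilde\Delta^{1/2})$, where $\tilde\Delta$ is the largest distance from a predictor vector to its representative. We derive both theorems from one Lipschitz estimate and one chain of four inequalities. The proof never estimates the distance between the fitted parameters, and it uses neither second derivatives nor concavity. It also improves the rate to $O(\tilde\Delta)$, with an explicit constant. For the log-likelihood computed from the representatives, this rate is sharp as a uniform bound.

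**Keywords:** distributed data; generalized linear model; information criterion; model selection; representative approach

## 1. Introduction

Massive datasets are often stored in blocks that cannot be pooled. Representative approaches replace each block with one artificial observation and fit the model to these observations, weighted by the block sizes. To select a model in this way, one needs the maximized log-likelihood to change little under the replacement.

Li and Yang [1] introduced score-matching representatives for generalized linear models (GLMs). They also compared a representative estimate $\tilde\beta$ with the full data estimate $\hat\beta$. For a twice differentiable, strictly concave log-likelihood on a compact set with an interior maximum, and with block means as response representatives, their bound is $\|\tilde\beta-\hat\beta\|=O(\tilde\Delta^{1/2})$ (Theorem 2.2 of the 2018 preprint).

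Zheng, Li and Yang [2] developed the RASMR approach, which splits the blocks further according to the responses. Their main results, Theorems 1 and 2 of [2], give the rate $O(\tilde\Delta^{1/2})$ for two approximations of the maximized log-likelihood. Representatives have since been constructed for support vector machines [3] and for quantile regression [4], where the distance between minimizers is bounded under strong convexity.

The route to the results of [2] through the parameter bound of [1] has four steps: (1) compare the two log-likelihoods uniformly; (2) deduce that their maximizers converge; (3) expand to second order to get a rate for the maximizers; and (4) convert that rate back into a bound on log-likelihood values. We have not had access to the supplement containing the proofs of [2]. This description is based on the hypotheses and rate stated there, and on our recollection of the proof in [1].

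In this paper, we show that steps (2)–(4) are unnecessary. If the full and representative log-likelihoods $l$ and $\tilde l$ differ by at most $\varepsilon$, then

$$
l(\hat\beta)-\varepsilon\;\le\;\tilde l(\hat\beta)\;\le\;\tilde l(\tilde\beta)\;\le\; l(\tilde\beta)+\varepsilon\;\le\; l(\hat\beta)+\varepsilon. \tag{1}
$$

Both theorems can be read from this line, without the loss of a square root.

Neither ingredient is new. The idea of step (1) should be credited to [1], although we prove it from scratch. Comparisons such as (1) are classical in optimization [5] and standard for coresets [6]. Our contribution is the observation that these two ingredients alone prove the theorems of [2], under weaker hypotheses and with a better rate.

## 2. The RASMR Log-Likelihood under GLM

### 2.1. Representatives and Their Log-Likelihood

We use the notation of [2]. The data are $(\mathbf X_i,y_i)\in\mathbb R^p\times\mathbb R$, $i=1,\dots,N$. With the dispersion fixed, the log-likelihood of a GLM has the form

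$$
l(\beta)=\sum_{i=1}^N\big[y_i\,a(\mathbf X_i^T\beta)-b(\mathbf X_i^T\beta)\big]+c_0,
$$

where $c_0=\sum_i c(y_i)$ does not involve $\beta$. The functions $a$ and $b$ are defined on an open interval $J$ and satisfy $a'=v$ and $b'=vG$. Here $G$ is the inverse link and $v=G'/h$, with $h(\eta)$ the variance of a response whose linear predictor is $\eta$. As in Section 2.2 of [2], $v$ and $G$ are continuous. This is automatic when $a$ and $b$ are twice differentiable.

Let $I_1,\dots,I_K$ be the blocks after all splits in the last RASMR iteration. Write $n_k=|I_k|$ and $\bar y_k=n_k^{-1}\sum_{i\in I_k}y_i$, and let $\eta_i$ be the linear predictors at the preceding estimate. Algorithms 1 and 2 of [2] compute

$$
\tilde y_k=\frac{\sum_{i\in I_k}v(\eta_i)\eta_i y_i}{\sum_{i\in I_k}v(\eta_i)\eta_i},
\qquad
\tilde{\mathbf X}_k=\frac{\sum_{i\in I_k}v(\eta_i)[y_i-G(\eta_i)]\mathbf X_i}{n_k v(\tilde\eta_k)[\tilde y_k-G(\tilde\eta_k)]}, \tag{2}
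$$

where $\tilde\eta_k\in[\min_{i\in I_k}\eta_i,\max_{i\in I_k}\eta_i]$ solves

$$
n_k v(\tilde\eta_k)[\tilde y_k-G(\tilde\eta_k)]\tilde\eta_k=\sum_{i\in I_k}v(\eta_i)[y_i-G(\eta_i)]\eta_i. \tag{3}
$$

The RASMR estimate $\tilde\beta$ is the maximum likelihood estimate (MLE) for the weighted representatives, whose log-likelihood is

$$
\tilde l(\beta)=\sum_{k=1}^K n_k\big[\tilde y_k\,a(\tilde{\mathbf X}_k^T\beta)-b(\tilde{\mathbf X}_k^T\beta)\big]+c_0 .
$$

In [2], $l(\beta)$ and $\tilde l(\beta)$ are written $l(\beta;\mathbf y,\mathbf X)$ and $l(\beta;\tilde{\mathbf y},\tilde{\mathbf X})$. Finally, let $\tilde\Delta=\max_k\max_{i\in I_k}\|\mathbf X_i-\tilde{\mathbf X}_k\|$.

**Remark 1.** The term $c_0$ is kept the same in $l$ and $\tilde l$, or equivalently dropped from both. For Bernoulli models it is zero. In general it cannot be replaced in $\tilde l$ by $\sum_k n_kc(\tilde y_k)$, because Theorem 2 of [2] would then fail (see Example 2).

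### 2.2. The Approximation Theorems of Zheng, Li and Yang

Theorems 1 and 2 of [2] assume that $l$ is twice differentiable and strictly concave on a compact set $C\subset\mathbb R^p$, that its maximizer $\hat\beta$ is not on the boundary of $C$, and that $\tilde y_k=\bar y_k+O(\tilde\Delta)$. Their respective conclusions are

$$
l(\tilde\beta)-l(\hat\beta)=O(\tilde\Delta^{1/2})
\quad\text{and}\quad
\tilde l(\tilde\beta)-l(\hat\beta)=O(\tilde\Delta^{1/2}),
\qquad\text{as }\tilde\Delta\to0. \tag{4}
$$

Since the hypotheses describe the likelihood only on $C$, we take $C$ as the parameter set for both MLEs. Section 3.2 treats fits that are computed without reference to $C$.

## 3. Likelihood Approximation and Model Selection Using RASMR

### 3.1. A Linear Error Bound and Information-Based Criteria

Let $C$ be any nonempty compact set on which $l$ is defined. Fix a compact interval $J_0\subset J$ whose interior contains the compact set $\{\mathbf X_i^T\beta:\ 1\le i\le N,\ \beta\in C\}$, and put

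$$
R=\max_{\beta\in C}\|\beta\|,\qquad B=\max_i|y_i|,\qquad L=\max_{J_0}\,\max\{|a|,|a'|,|b'|\}.
$$

By the Cauchy–Schwarz inequality,

$$
|\tilde{\mathbf X}_k^T\beta-\mathbf X_i^T\beta|\le R\tilde\Delta\qquad\text{for } i\in I_k,\ \beta\in C. \tag{5}
$$

Hence, once $\tilde\Delta$ is small enough, $\tilde{\mathbf X}_k^T\beta\in J_0$ for all $k$ and all $\beta\in C$. The following theorem holds for every such $\tilde\Delta$.

**Theorem 1.** *Suppose $\hat\beta$ maximizes $l$ on $C$, and $|\tilde y_k-\bar y_k|\le A\tilde\Delta$ for all $k$. Let*

$$
\varepsilon=NL\,[A+(1+B)R]\,\tilde\Delta .
$$

*Then every $\tilde\beta\in C$ with $\tilde l(\tilde\beta)\ge\tilde l(\hat\beta)$, and in particular every maximizer of $\tilde l$ on $C$, satisfies*

$$
0\le l(\hat\beta)-l(\tilde\beta)\le2\varepsilon
\qquad\text{and}\qquad
|\tilde l(\tilde\beta)-l(\hat\beta)|\le\varepsilon .
$$

The proofs of Theorems 1 and 2 are given in Appendix A.

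Since $\tilde\Delta\le\tilde\Delta^{1/2}$ for $\tilde\Delta\le1$, Theorem 1 contains both statements in (4). It does not use (2) or (3), so it applies to both RASMR algorithms after any number of iterations, and to mean representatives with $A=0$.

The Akaike and Bayesian information criteria (AIC and BIC) add the penalties $2p$ and $p\log N$ to $-2l(\hat\beta)$. Theorem 1 therefore strengthens Corollaries 1 and 2 of [2] as well.

**Corollary 1.** *Under the conditions of Theorem 1, AIC and BIC change by at most $4\varepsilon$ when $l(\hat\beta)$ is replaced by $l(\tilde\beta)$, and by at most $2\varepsilon$ when it is replaced by $\tilde l(\tilde\beta)$. Both errors are $O(\tilde\Delta)$.*

### 3.2. Fitting without the Constraint

This section is not needed for Theorem 1. In practice, $\tilde\beta$ is computed by iteratively reweighted least squares, which solves $\nabla\tilde l(\beta)=0$ without reference to $C$. The boundary condition of [2] connects the two descriptions, by a standard convexity argument (see, for example, [7]).

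**Theorem 2.** *In the setting of Theorem 1, suppose the maximum of $l$ on $C$ is not attained on the boundary $\partial C$. Then, for all sufficiently small $\tilde\Delta$, every maximizer of $\tilde l$ on $C$ solves $\nabla\tilde l(\beta)=0$. If $\tilde l$ is concave on its domain, then, conversely, every solution lies in $C$ and maximizes $\tilde l$, so Theorem 1 applies to it.*

Concavity of $\tilde l$ holds for every canonical link, since $a$ is then affine and $b''=(G')^2/h\ge0$. It also holds for Bernoulli models with probit, cloglog or loglog links. In these models the RASMR splits give $\tilde y_k\in\{0,1\}$, and $G$ and $1-G$ are log-concave because the density $G'$ is [8]. The next two remarks also apply when $\tilde l$ is not concave, as with the cauchit link.

**Remark 2.** Suppose $l$ is concave on the convex set $C$, and $v$ and $G$ are continuously differentiable, as they are in every model treated in [2]. Then any root $\tilde\beta\in C$ of $\nabla\tilde l$ attains the linear rate. Indeed, identity (A1) of Appendix A holds for the gradients, with $a(\mathbf X^T\beta)$ and $b(\mathbf X^T\beta)$ replaced by $a'(\mathbf X^T\beta)\mathbf X$ and $b'(\mathbf X^T\beta)\mathbf X$. Near the data, these are bounded and Lipschitz in $\mathbf X$, uniformly in $\beta\in C$. Thus $\|\nabla l-\nabla\tilde l\|=O(\tilde\Delta)$ on $C$, and concavity gives

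$$
0\le l(\hat\beta)-l(\tilde\beta)\le\big[\nabla l(\tilde\beta)-\nabla\tilde l(\tilde\beta)\big]^T(\hat\beta-\tilde\beta)=O(\tilde\Delta).
$$

By (A2), $\tilde l(\tilde\beta)-l(\hat\beta)=O(\tilde\Delta)$ as well.

**Remark 3.** For a fixed dataset and any GLM, (4) also holds when both estimates are unrestricted global maximizers. Once $2\tilde\Delta$ is smaller than every distance between distinct predictor vectors, $\mathbf X_i$ is constant on each block. Then $\tilde\eta_k=\eta_i$, and (2) gives $\tilde y_k=\bar y_k$ and $\tilde{\mathbf X}_k=\mathbf X_i$ for $i\in I_k$. Hence $\tilde l=l$ everywhere, and both errors vanish. Theorem 1 does not rely on this degeneracy: neither its constant nor its range of validity involves the spacing of the data.

## 4. Examples

Both examples use the normal model with identity link, unit variance and $p=1$, so that $a(\eta)=\eta$ and $b(\eta)=\eta^2/2$.

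**Example 1.** *The linear rate for $\tilde l(\tilde\beta)$ is sharp.* For $0<\delta<1/7$, take the two blocks

$$
\{(1+\delta,\,2),\ (1+7\delta,\,2)\}\qquad\text{and}\qquad\{(1,\,-1+32\delta^2)\},
$$

and run one RASMR iteration. The mean representatives give the initial estimate $1$, and no split occurs. In the first block, $\tilde y_1=2$ and (3) reads $(\tilde\eta_1-1)^2=25\delta^2$. Hence $\tilde{\mathbf X}_1=1+5\delta$ and $\tilde\Delta=4\delta$.

Each log-likelihood has the form $(Q-18\delta^2)\beta-Q\beta^2/2+c_0$, with maximum $Q/2-18\delta^2+c_0+O(\delta^4)$. Here $Q=3+16\delta+50\delta^2$ for $l$, and $Q=3+20\delta+50\delta^2$ for $\tilde l$. Therefore

$$
\tilde l(\tilde\beta)-l(\hat\beta)=\tfrac12\tilde\Delta+O(\tilde\Delta^4).
$$

The quantities $N=3$, $A=0$, $B=2$, $C=[0,2]$ and $J_0=[-1,5]$ do not depend on $\delta$. So no bound of order $o(\tilde\Delta)$ that depends only on these quantities is possible.

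**Example 2.** *The convention in Remark 1 is needed.* Take one block with $\mathbf X_i=1$ and responses $-2,0,2,4$. The initial estimate is $1$, and RASMR splits the block by the signs of the residuals. This gives $\tilde y_1=\bar y_1=-1$, $\tilde y_2=\bar y_2=3$ and $\tilde\Delta=0$. However, with $c(y)=-y^2/2-\log\sqrt{2\pi}$, we have $\sum_kn_kc(\tilde y_k)-\sum_ic(y_i)=2\ne0$.

## 5. Conclusions

The likelihood approximation theorems for RASMR follow from two properties of a GLM log-likelihood: apart from $c_0$, it is affine in the responses, and it is locally Lipschitz in the predictors. Curvature is needed only to locate the maximizer. For instance, if $l(\hat\beta)-l(\beta)\ge\lambda\|\beta-\hat\beta\|^2$ on $C$ with $\lambda>0$, then Theorem 1 gives $\|\tilde\beta-\hat\beta\|\le(2\varepsilon/\lambda)^{1/2}$, which is the rate in [1]. Information criteria depend only on the maximum value, so their error is linear in $\tilde\Delta$.

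## Appendix A. Proofs

**Proof of Theorem 1.** Fix $\beta\in C$, and write $t_i=\mathbf X_i^T\beta$ and $\tilde t_k=\tilde{\mathbf X}_k^T\beta$, all of which lie in $J_0$. Since $n_k\bar y_k=\sum_{i\in I_k}y_i$,

$$
\tilde l(\beta)-l(\beta)=\sum_{k=1}^K\sum_{i\in I_k}\Big\{(\tilde y_k-\bar y_k)\,a(\tilde t_k)+y_i\big[a(\tilde t_k)-a(t_i)\big]-\big[b(\tilde t_k)-b(t_i)\big]\Big\}. \tag{A1}
$$

By the hypothesis on $\tilde y_k$, the mean value theorem and (5), the three terms in braces are at most $LA\tilde\Delta$, $LBR\tilde\Delta$ and $LR\tilde\Delta$ in absolute value. Summing over the $N$ observations gives

$$
|\tilde l(\beta)-l(\beta)|\le\varepsilon\qquad\text{for all }\beta\in C. \tag{A2}
$$

Now use, in order, (A2) at $\hat\beta$, the hypothesis on $\tilde\beta$, (A2) at $\tilde\beta$, and the maximality of $\hat\beta$:

$$
l(\hat\beta)-\varepsilon\le\tilde l(\hat\beta)\le\tilde l(\tilde\beta)\le l(\tilde\beta)+\varepsilon\le l(\hat\beta)+\varepsilon .
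$$

Thus $l(\tilde\beta)+\varepsilon$ and $\tilde l(\tilde\beta)$ both lie within $\varepsilon$ of $l(\hat\beta)$. These are the two assertions. $\square$

**Proof of Theorem 2.** By continuity and compactness, $\gamma=l(\hat\beta)-\max_{\partial C}l>0$. Let $\tilde\Delta$ be so small that $2\varepsilon<\gamma$. By Theorem 1, the set $U=\{\beta:\tilde l(\beta)\ge\tilde l(\hat\beta)\}$ does not meet $\partial C$. Every maximizer of $\tilde l$ on $C$ belongs to $U$, so it is an interior point of $C$ and a root of $\nabla\tilde l$.

Now suppose $\tilde l$ is concave on its domain, the open convex set $\{\beta:\tilde{\mathbf X}_k^T\beta\in J\text{ for all }k\}$. Then $U$ is convex, contains $\hat\beta\in C$ and misses $\partial C$, so $U\subset C$. Every root of $\nabla\tilde l$ is a global maximizer of $\tilde l$, and hence lies in $U$. $\square$
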